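\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\Hj{H_{12}}
\def\RGW{R_{GW}^{UB}}
\def\Mt{\widetilde{M}_1}

\begin{document}

\title{A Short Proof of the Exact Peak Rate-Memory Trade-off for Two Users and Two Correlated Files}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers a broadcast caching network with two receivers, equal
caches, and two files drawn from a finite-alphabet memoryless source.
Hassanzadeh, Tulino, Llorca and Erkip showed, under a symmetry condition, that
a scheme based on Gray-Wyner coding has optimal peak rate for small and large
caches, and loses at most half of the conditional entropy in between. We give
a short proof of this theorem and of a stronger one. The proof rests on a
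single code, which requires only that a description of either file can be
converted into a description of the other by a short tag. Random binning
supplies such tags, with no common description and no auxiliary random
variable. The resulting scheme meets the known lower bound for every joint
distribution and every cache capacity.
\end{abstract}

\section{Introduction and Setup}\label{sec:intro}

Receiver caches reduce the load on a broadcast link, in part because they let
one coded transmission serve different requests. For two receivers and two
independent files of equal size, Maddah-Ali and Niesen \cite{MN} found the
exact trade-off between rate and memory, and \cite{CPW} extends this to unequal
files and caches. Files that overlap in independent blocks are treated in
\cite{WTJC}.

General correlated sources were studied by Hassanzadeh, Tulino, Llorca and
Erkip \cite{HTLE}. Their scheme, GW-LFU-TC, applies a Gray-Wyner code
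\cite{GW} to the two files and then caches the three resulting descriptions.
Their main result \cite[Theorem~6]{HTLE} states, under a symmetry condition on
the auxiliary variable, that the scheme is optimal in two ranges of cache
capacity, and bounds its loss between them. The development in \cite{HTLE}
uses cut-set bounds on an augmented graph, a second lower bound for
Gray-Wyner schemes, an imported caching code, and comparisons over several
memory regimes. The extended paper \cite{HTLEj} keeps this architecture and
the gap, and also covers more receivers and average rates. In \cite{HTLEd},
the same authors use cached parts of one file as references for compressing
the other, and come close to the lower bound on the average rate for two files
of equal entropy.

In this paper we observe that the common description, which is the source of
both the auxiliary variable and the gap, can be dropped. The caching step only
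needs a way to pass from one file to the other, and a Slepian-Wolf bin index
\cite{SW} provides it. Two short lemmas then show that the lower bound of
\cite{HTLE} is achievable for every source and every cache capacity
(Theorem~\ref{thm:exact}), a fact that we have not found in the literature.
The proof uses only basic entropy inequalities and those of Fano and
Chebyshev. The same code gives the rate of GW-LFU-TC, and
\cite[Theorem~6]{HTLE} follows by comparing two maxima that differ in one term
(Theorem~\ref{thm:GW}). The Gray-Wyner coding theorem is quoted only because
it is the first step of that particular scheme. No result of
\cite{HTLE,HTLEj,HTLEd} is assumed.

Sec.~\ref{sec:model} fixes the model, and Sec.~\ref{sec:two} describes the
two-step schemes under study. Sec.~\ref{sec:lower} proves the lower bound.
Sec.~\ref{sec:ach} gives the code, both optimality theorems and an example,
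and Sec.~\ref{sec:end} concludes.

\section{Network Model and Problem Formulation}\label{sec:model}

We use the model of \cite{HTLE}. The library $(X_1^n,X_2^n)$ consists of $n$
independent copies of a pair $(X_1,X_2)$ on a finite alphabet
$\mathcal X_1\times\mathcal X_2$. A \emph{cache-aided coded multicast} (CACM)
scheme has three parts.
\begin{itemize}
\item \textbf{Cache Encoder:} Before the requests are known, receiver
$k\in\{1,2\}$ stores a function $Z_k$ of the library that takes at most
$2^{nM}$ values.
\item \textbf{Multicast Encoder:} Given the demand
$\mathbf d=(d_1,d_2)\in\{1,2\}^2$, the sender computes a binary string
$Y_{\mathbf d}$ from the library, possibly of variable length, and broadcasts
it without error.
\item \textbf{Multicast Decoders:} Receiver $k$ estimates $X_{d_k}^n$ from
$(\mathbf d,Y_{\mathbf d},Z_k)$.
\end{itemize}

\begin{definition}
A pair $(M,R)$ is \emph{achievable} if there is a sequence of schemes with
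cache capacity $M$ in which, for every demand, both error probabilities tend
to zero and the expected length of $Y_{\mathbf d}$ is at most $nR+o(n)$. The
optimal peak rate $R^*(M)$ is the least $R$ for which $(M,R)$ lies in the
closure of the set of achievable pairs.
\end{definition}

This closure is convex, since two schemes can be run on complementary parts of
the block (memory sharing). Taking the closure also absorbs an excess of
$o(n)$ bits in the caches.

A binary string has \emph{rate} $r$ if its length is a deterministic number
$nr+o(n)$. We write $S\to S'$ if some function of $S$ equals $S'$ with
probability tending to one as $n\to\infty$. By the union bound, any fixed
number of such steps can be composed.

Label the files so that $H(X_1)\ge H(X_2)$, and put $\Hj=H(X_1,X_2)$ and
\[
\delta=H(X_2|X_1)=\min\{H(X_1|X_2),H(X_2|X_1)\}.
\]
Then $\Hj-\delta=H(X_1)\ge\delta$.

All the trade-offs in this paper belong to one family. For $0\le 2b\le s$ and
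$M\in[0,s]$, let
\begin{equation}\label{eq:F}
F_{s,b}(M)=\max\Big\{s-2M,\;\; s-\frac b2-M,\;\; \frac{s-M}{2}\Big\}.
\end{equation}
The first term is the largest on $[0,b/2]$, the second on $[b/2,s-b]$, and the
third on $[s-b,s]$. The graph of $F_{s,b}$ is thus the polygonal line through
\begin{equation}\label{eq:corners}
(0,s),\quad (b/2,\,s-b),\quad (s-b,\,b/2),\quad (s,0).
\end{equation}

\section{Two-Step CACM Schemes}\label{sec:two}

A two-step scheme first turns the library into a few strings, and then caches
and delivers them. We ask the following of the first step.

\begin{definition}\label{def:rep}
Let $0\le 2b\le s$. An \emph{$(s,b)$-representation} consists, for each $n$,
of four functions of the library: \emph{descriptions} $A_1,A_2$ of rate $s-b$,
and \emph{tags} $T_1,T_2$ of equal length and rate $b$. They must satisfy, for
$\{i,j\}=\{1,2\}$,
\begin{align}
A_i&\to (X_i^n,T_i),\label{eq:own}\\
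(A_j,T_i)&\to A_i.\label{eq:convert}
\end{align}
\end{definition}

\begin{example}\label{ex:GW}
The Gray-Wyner theorem \cite{GW} gives, for any finite auxiliary variable $U$
and any
\begin{equation}\label{eq:GW}
R_0\ge I(X_1,X_2;U),\qquad \rho\ge\max_i H(X_i|U),
\end{equation}
functions $W_0,W_1,W_2$ of the library, of rates $R_0,\rho,\rho$, with
$(W_0,W_i)\to X_i^n$. Pad $W_1,W_2$ to equal length. Then $A_i=(W_0,W_i)$ and
$T_i=W_i$ form an $(R_0+2\rho,\rho)$-representation. Here $A_1$ and $A_2$
agree outside their tags, which Definition~\ref{def:rep} does not require.
\end{example}

The \emph{GW-LFU-TC} scheme of \cite{HTLE} starts from these strings, with a
\emph{symmetric} $U$. This means that $X_1$ and $X_2$ have the same
conditional pmf given each value of $U$. Both receivers cache the same part of
$W_0$, of rate
\begin{equation}\label{eq:m0}
m_0=\min\{R_0,\max\{M-\rho,0\}\},
\end{equation}
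and the rest of $W_0$ is broadcast. The remaining memory $M-m_0$ serves
$W_1,W_2$ through the classical two-file code with coded placement
\cite{MN,TC}, which we rederive in Remark~\ref{rem:MN}. As in \cite{HTLE},
$\RGW(M)$ is the infimum of the resulting peak rate over symmetric $U$ with
$|\mathcal U|\le|\mathcal X_1||\mathcal X_2|+2$ and over $(R_0,\rho)$
satisfying \eqref{eq:GW}.

\section{Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For $M\in[0,\Hj]$, we have $R^*(M)\ge F_{\Hj,\delta}(M)$.
\end{theorem}

\begin{IEEEproof}
Let $(M,R)$ be achievable, and put $Y=Y_{(1,2)}$ and $\bar Y=Y_{(2,1)}$. Each
cache has entropy at most $nM$. Each codeword has entropy at most $nR+o(n)$,
because its length $L$ satisfies $H(L)\le\log_2(e(1+\mathbb E L))$. By Fano's
inequality, $S\to X_i^n$ implies $H(X_i^n|S)=o(n)$.

Both files can be decoded from $(Z_1,Z_2,Y)$, and also from $(Z_1,Y,\bar Y)$.
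Hence $2M+R\ge\Hj$ and $M+2R\ge\Hj$.

Next, let $P=(Z_1,Y)$ and $Q=(Z_2,\bar Y)$. Since $P\to X_1^n$,
\begin{align*}
H(P|X_1^n)&=H(P)+H(X_1^n|P)-nH(X_1)\\
&\le n\big(M+R-H(X_1)\big)+o(n),
\end{align*}
and the same holds for $Q$. Since $(P,Q)\to X_2^n$,
\[
n\delta=H(X_2^n|X_1^n)\le H(P|X_1^n)+H(Q|X_1^n)+o(n).
\]
Thus $M+R\ge H(X_1)+\delta/2=\Hj-\delta/2$. All three inequalities pass to the
closure.
\end{IEEEproof}

\begin{remark}
This is the bound of \cite[Theorem~1]{HTLE}. The argument is essentially the
one given for independent files in \cite{MN}, and is included for
completeness.
\end{remark}

\section{An Achievable Scheme Based on Binning and Its Optimality}
\label{sec:ach}

We first give the caching step, and then construct a representation for which
it meets the lower bound.

\begin{lemma}\label{lem:code}
If the library has an $(s,b)$-representation, then $R^*(M)\le F_{s,b}(M)$ for
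$M\in[0,s]$.
\end{lemma}

\begin{IEEEproof}
By convexity, it suffices to reach the four points \eqref{eq:corners}. The
pair $(A_1,T_2)$ has rate $s$ and yields both files. Broadcasting it gives
$(0,s)$, and caching it gives $(s,0)$.

For the other two points, cut the block into two halves, sending one symbol
pair uncoded if $n$ is odd. Represent each half separately, and mark the
strings of the second half with primes. By \eqref{eq:own}, receiver $k$ only
needs $A_{d_k}$ and $A'_{d_k}$.

\emph{The point $(b/2,\,s-b)$.} Take
\[
Z_1=T_1\oplus T_2,\quad Z_2=T_1'\oplus T_2',\quad
Y_{\mathbf d}=(A_{d_2},A'_{d_1}).
\]
If $d_1=d_2$, the broadcast is all that is needed. Otherwise, receiver~1
computes $T_{d_2}$ from $A_{d_2}$, adds it to $Z_1$ to get $T_{d_1}$, and
obtains $A_{d_1}$ by \eqref{eq:convert}. Receiver~2 obtains $A'_{d_2}$ from
$A'_{d_1}$ and $Z_2$ in the same way.

\emph{The point $(s-b,\,b/2)$.} Take
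\[
Z_1=(A_1,A_2'),\qquad Z_2=(A_2,A_1').
\]
Each receiver holds the description it wants in one half, and the unwanted
description in the other. By \eqref{eq:convert}, it lacks only one tag.
Receiver~1 lacks $T_1'$ if $d_1=1$, and $T_2$ if $d_1=2$. Receiver~2 lacks
$T_1$ if $d_2=1$, and $T_2'$ if $d_2=2$. By \eqref{eq:own}, each receiver can
compute from its cache the tag that the other lacks. The sender therefore
broadcasts the XOR of the two missing tags.
\end{IEEEproof}

\begin{remark}\label{rem:MN}
If the files are two arbitrary strings $W_1,W_2$ of equal length and rate
$\rho$, each half of a file can serve as its own description and its own tag.
The code is then error-free and has rate $F_{2\rho,\rho}$. Up to the naming of
the halves, it is the two-file code of \cite{MN}, on which
Lemma~\ref{lem:code} is modeled. The use of a crossed placement for correlated
files, as in our second construction, is to our knowledge due to \cite{HTLEd}.
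\end{remark}

\begin{lemma}\label{lem:bin}
Every source has an $(\Hj,\delta)$-representation.
\end{lemma}

\begin{IEEEproof}
We recall the binning argument of \cite{SW,Cover}. For any finite memoryless
pair $(X,S)$, there is a \emph{bin index} $\phi(X^n)$ of
$\lceil nH(X|S)+2n^{2/3}\rceil$ bits with $(\phi(X^n),S^n)\to X^n$. Indeed,
list the sequences $x^n$ with $p(x^n|S^n)\ge 2^{-nH(X|S)-n^{2/3}}$. The list
has at most $2^{nH(X|S)+n^{2/3}}$ members, and by Chebyshev's inequality it
contains $X^n$ with probability tending to one. For a uniformly random
function $\phi$, the probability that another member has the same index as
$X^n$ is at most $2^{-n^{2/3}}$. Some fixed $\phi$ does at least as well.

Let $C_i$ be a bin index of $X_i^n$ for constant $S$, and let $B_i$ be one for
$S$ equal to the other source. Then $B_1$ is at least as long as $B_2$. Split
it as $B_1=(T_1,E)$, where $T_1$ has the length of $B_2$, and set
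\[
T_2=B_2,\qquad A_1=C_1,\qquad A_2=(C_2,E).
\]
The tags have rate $\delta$. The string $E$ has rate
$H(X_1|X_2)-H(X_2|X_1)=H(X_1)-H(X_2)$, so both descriptions have rate
$H(X_1)=\Hj-\delta$. Property \eqref{eq:own} holds because
$A_i\to X_i^n\to T_i$. For \eqref{eq:convert}, the pair $(A_j,T_i)$ yields
$X_j^n$ and contains all of $B_i$. It therefore yields both files, and hence
$A_i$.
\end{IEEEproof}

\begin{remark}
One message that converts either source into the other, as $T_1\oplus T_2$
does for descriptions, is a known device \cite{WWW}. Setting aside the excess
$E$ parallels the conversion theorem for Kolmogorov complexity in
\cite{BGLVZ}.
\end{remark}

\begin{theorem}\label{thm:exact}
For two receivers, two files with any joint pmf on finite alphabets, and any
$M\in[0,\Hj]$,
\[
R^*(M)=\max\Big\{\Hj-2M,\;\Hj-\frac\delta2-M,\;\frac{\Hj-M}{2}\Big\}.
\]
\end{theorem}

\begin{IEEEproof}
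Lemmas~\ref{lem:code} and~\ref{lem:bin} give $R^*\le F_{\Hj,\delta}$, and
Theorem~\ref{thm:lower} gives the reverse inequality.
\end{IEEEproof}

In particular, $R^*(M)=0$ for all $M\ge\Hj$.

\subsection{Optimality of GW-LFU-TC}

We now prove the main theorem of \cite{HTLE} in its original form, as a
statement about that paper's scheme. Let
\[
\Mt=\max_{X_1-U-X_2}\ \frac12\min\{H(X_1|U),H(X_2|U)\},
\]
where $U$ ranges over symmetric variables. As in \cite{HTLE}, this presupposes
that such a $U$ exists.\footnote{Choosing $U$ amounts to writing $p(x_1,x_2)$
as a mixture of products $q\otimes q$. Carath\'eodory's theorem, applied to the
compact set of vectors $(q\otimes q,H(q))$, shows that the maximum is attained
with $|\mathcal U|\le|\mathcal X_1||\mathcal X_2|+1$. The cardinality bound in
$\RGW$ is therefore respected.}

\begin{theorem}[{\cite[Theorem~6]{HTLE}}]\label{thm:GW}
Suppose that some symmetric $U$ satisfies $X_1-U-X_2$. Then $\RGW(M)=R^*(M)$
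for $M\in[0,\Mt]\cup[\Hj-2\Mt,\Hj]$. For $M\in(\Mt,\Hj-2\Mt)$,
\[
\RGW(M)-R^*(M)\le\frac\delta2-\Mt .
\]
\end{theorem}

\begin{IEEEproof}
Take $U$ attaining $\Mt$. Put $\rho=2\Mt=H(X_1|U)=H(X_2|U)$ and
$R_0=I(X_1,X_2;U)$. The Markov chain gives $R_0+2\rho=\Hj$.

By Remark~\ref{rem:MN}, GW-LFU-TC then has rate
$R_0-m_0+F_{2\rho,\rho}(M-m_0)$. By \eqref{eq:m0}, this continuous function of
$M$ starts at $\Hj$, and has slope $-2$ up to $\rho/2$, slope $-1$ from there
to $R_0+\rho$, and slope $-1/2$ afterwards. It is therefore $F_{\Hj,\rho}$.
Together with Theorem~\ref{thm:lower}, this gives
\[
F_{\Hj,\delta}(M)\le R^*(M)\le\RGW(M)\le F_{\Hj,\rho}(M).
\]
For $M\le\rho/2$ or $M\ge\Hj-\rho$, the right side equals the first or third
term of \eqref{eq:F}. These terms also occur in the maximum on the left, so
equality holds throughout. Otherwise the right side equals its middle term,
which exceeds the middle term on the left by $(\delta-\rho)/2=\delta/2-\Mt$.
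\end{IEEEproof}

\begin{remark}
The Markov chain gives $\rho=H(X_2|U,X_1)\le\delta$. Hence
Theorem~\ref{thm:exact} alone yields everything that Theorem~\ref{thm:GW} says
about the value of $R^*$, without Gray-Wyner coding or symmetry. The gap term
is half the difference between the tag rate $\delta$ of binning and the tag
rate $\rho$ of Example~\ref{ex:GW}.
\end{remark}

\subsection{Illustration of Results: Doubly Symmetric Binary Source}

Let $X_1$ be a uniform bit, and let $X_2=X_1\oplus N$, where $N$ is an
independent Bernoulli$(p_0)$ bit. Then $\delta=h(p_0)$ and $\Hj=1+h(p_0)$,
where $h$ is the binary entropy function. Here the representation is concrete:
$A_i$ is the file $X_i^n$ itself, and $T_i$ is its syndrome under a
capacity-achieving linear code for the binary symmetric channel with crossover
probability $p_0$. The sum $T_1\oplus T_2$ is the syndrome of $N^n$, from
which $N^n$ can be decoded.

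For $p_0=0.2$, the analysis in \cite{HTLE} determines $R^*$ up to
$M\approx0.25$ and beyond $M\approx1.2$, and leaves a gap of about $0.11$ in
between. By Theorem~\ref{thm:exact}, the whole curve is the polygonal line
through $(0,1.72)$, $(0.36,1)$, $(1,0.36)$ and $(1.72,0)$, to two decimal
places.

\section{Concluding Remarks}\label{sec:end}

The classical code for two receivers and two files extends to correlated files
once bin indices replace subfiles inside its XORs. This determines the optimal
peak rate for equal caches and any finite-alphabet memoryless source, and the
same code gives the optimality theorem for GW-LFU-TC. We have not treated the
average rate or the larger networks studied in \cite{HTLEj}.

\end{document}
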